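\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\renewcommand{\phi}{\varphi}
\newcommand{\lae}{\mathsf{TLAE}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\bbox}{\blacksquare}
\newcommand{\bdia}{\blacklozenge}
\newcommand{\nbox}{[\mathsf{A}]}
\newcommand{\ndia}{\langle\mathsf{A}\rangle}
\newcommand{\acc}{\mathcal{A}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\pro}{\mathit{pro}}
\newcommand{\con}{\mathit{con}}

\begin{document}

\title{The limits of a logic of good instruments:\\ clear cases, vagueness, and axiomatisability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Van Berkel, Lyon and Pascucci analyse `good instrument' and `better instrument' by counting past successes and failures in the models of their Temporal Logic of Actions and Expectations ($\lae$). This article asks when such judgments can be added to the language and axiomatised. In the first part, we allow any account of the judgments, however vague or context-dependent, that covers all $\lae$-models and is right in clear cases. Clear cases are fixed by a margin $g$: an action with $n$ failures has at least $g(n)$ successes, or conversely. For computable $g$, we prove that an axiomatisable account exists if and only if $g$ has no linear upper bound, and we then give a complete and decidable calculus. Thus, merely accepting large samples with $99\%$ success and rejecting those with $99\%$ failure already excludes axiomatisability. In the second part, we consider rules, which read the verdict off the track record in the same way for every purpose. No rule that respects a margin is axiomatisable. A rule that uses only the numbers of successes and failures is axiomatisable exactly when it is ultimately periodic in each number.
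\end{abstract}

\noindent\textit{Keywords}: Action logic $\cdot$ Axiomatisability $\cdot$ Instrumentality $\cdot$ Temporal logic $\cdot$ Vagueness $\cdot$ Von Wright

\section{Introduction}\label{sec:intro}

Agents grade the means at their disposal by experience, and they reason with the grades. They recall that a method used to be good, or point out that it has always been better than its rival. Van Berkel, Lyon and Pascucci \cite{BLP} develop a formal theory of such judgments, starting from von Wright's view that they combine an empirical with a logical component \cite{Wri}. Their logic $\lae$ describes actions, expectations and the past. The judgments `good' and `better', however, are defined in the metalanguage, through success ratios, and the calculus of $\lae$ says nothing about them.

There is reason to expect trouble from adding them. Exact comparisons of counts make temporal logics undecidable \cite{BedMic,LMP}. But exactness seems to be the least essential part of an instrumentality judgment. Consider the following report:
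\begin{quote}
My scissors have opened a thousand parcels and failed three times. My house key has opened three and failed a thousand times. The scissors are good for the job and the key is not. My letter opener works six times out of ten, and you may call it what you like.
\end{quote}
One might hope for a well-behaved logic by leaving borderline cases open, or by replacing the success ratio with another statistic. This raises two questions:
\begin{itemize}
\item[(q1)] \textit{How much must be left open for the judgments to be axiomatisable?}
\item[(q2)] \textit{Which definite rules for forming them are axiomatisable?}
\end{itemize}

\paragraph{Three Requirements.}
We impose little on an account of the judgments. First (I), it must be right in clear cases. We measure clarity by a \emph{margin} $g$, where $g(n)$ is a number of successes that decisively outweighs $n$ failures, and conversely. Second (II), it must apply to every course of events. It may say anything about a borderline case, but it may not declare the case impossible. Third (III), its valid formulae should be recursively enumerable, which is what we mean by \emph{axiomatisable}.

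\paragraph{Contributions.}
Our main result answers q1, for `good' and for `better'. For a computable margin, (I)--(III) can be met together if and only if the margin has no linear upper bound (Theorem~\ref{thm:main}). On the positive side, axioms that simply list the clear cases and treat like cases alike are complete. On the negative side, once fixed rates of success and failure short of $100\%$ are decisive, no treatment of the remaining cases gives an axiomatisable logic. The proof shows that machines whose comparisons are only correct up to a constant factor can still compute without error (Lemma~\ref{lem:tower}).

Regarding q2, a rule that depends only on the track record is never axiomatisable if it respects a margin, linear or not (Theorem~\ref{thm:rules}). For rules that ignore the order of the trials we obtain a complete classification, without assuming (I) (Theorem~\ref{thm:tally}).

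Two earlier results are especially close. Bouyer, Markey and Matteplackel \cite{BMM} show that even approximating the value of a formula is undecidable in a real-valued temporal logic with averages over infinite paths. We work with finite pasts and a tolerance that is fixed in advance, may be arbitrarily coarse, and may be resolved in any way. B\`es \cite{Bes} shows that any cardinality relation not already definable makes monadic second-order logic over finite orderings undecidable; see \cite{ZKL} for a related theorem on non-regular languages. Theorem~\ref{thm:tally} finds the same boundary as B\`es in a propositional temporal language, where his quantification over sets is unavailable.

\paragraph{Outline.}
Section~\ref{sec:cases} defines clear cases and rules, and Section~\ref{sec:logic} presents the logic. Section~\ref{sec:completeness} proves completeness for non-linear margins. Section~\ref{sec:limits} contains the impossibility results. Section~\ref{sec:closing} discusses what remains open.

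\section{Experience and Instrumental Goodness}\label{sec:cases}

Fix $m\in\{1,2\}$. A judgment concerns $m$ actions and one purpose. For $m=1$ it says that the action is good for the purpose, and for $m=2$ that the first action is better than the second. All our results hold for both readings.

\subsection{Records and Clear Cases}

Let $\Lambda=\{s_1,f_1,\dots,s_m,f_m\}$, where the \emph{letters} $s_i$ and $f_i$ stand for a success and a failure of the $i$-th action. The \emph{outcome} of a judgment at a moment is the set of letters that occur there. Its \emph{record} is the sequence of non-empty outcomes so far. We identify $\{\ell\}$ with $\ell$, so words over $\Lambda$ are records. The \emph{tally} of a record is $(a_1,b_1,\dots,a_m,b_m)$, where $a_i$ counts $s_i$ and $b_i$ counts $f_i$.

\begin{definition}[Margins and Clear Cases]\label{def:margin}
A \emph{margin} is a non-decreasing function $g:\N\to\N$ with $g(n)>n$ for all $n$. It is \emph{linear} if there is a $K$ with $g(n)\le K(n+1)$ for all $n$. A pair $(a,b)$ is \emph{strong} if $a\ge g(b)$ and \emph{weak} if $b\ge g(a)$. A tally is
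\begin{itemize}
\item[--] \emph{clearly favourable} if $(a_1,b_1)$ is strong and, when $m=2$, $(a_2,b_2)$ is weak;
\item[--] \emph{clearly unfavourable} if $(a_1,b_1)$ is weak and, when $m=2$, $(a_2,b_2)$ is strong.
\end{itemize}
\end{definition}

No pair is both strong and weak. For the linear margin $g(n)=\max(100,99n)$, a strong pair has at least a hundred successes and a success ratio of at least $99\%$. For the non-linear margin $g(n)=(n+1)^2$, the required ratio tends to $1$ as failures accumulate.

\subsection{Rules}

An agent's verdicts may depend on advice, on the purpose at hand, or on chance. A more disciplined agent consults only the record. For $m=1$ let $\pro=s_1$ and $\con=f_1$. For $m=2$ let $\pro=s_1f_2$ and $\con=f_1s_2$.

\begin{definition}[Rules]\label{def:rule}
A \emph{rule} is a set $R$ of records, namely those that receive a positive verdict. It is
\begin{itemize}
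\item[(1)] \textsc{defeasible} if for every $\sigma\in\Lambda^*$ there is a $k$ with $\sigma\,\con^k\notin R$;
\item[(2)] \textsc{resilient} if for every $\sigma\in\Lambda^*$ and every $n$ there is a $\tau\in\Lambda^*$ with $\sigma\tau\,\con^k\in R$ for all $k<n$;
\item[(3)] a \textsc{tally rule} if it is the set $R_S$ of records with tally in some $S\subseteq\N^{2m}$.
\end{itemize}
\end{definition}

Item (1) is one way of making precise criterion III of \cite{BLP}: enough contrary evidence overturns a verdict. Item (2) says that a verdict can become established well enough to survive a given amount of bad luck.

\section{A Temporal Logic of Instrumentality Judgments}\label{sec:logic}

\subsection{The Formal Language and its Models}

As in \cite{BLP}, we fix finite non-empty sets of agents and atomic actions. Action types $\Delta$ are Boolean combinations of atomic actions. The constant $\mathfrak d^\alpha_j$ says that $\alpha$ has just performed the $j$-th atomic action, and $t(\Delta^\alpha)$ is the Boolean combination of these constants corresponding to $\Delta$. The constant $\mathfrak e^\alpha$ says that $\alpha$ expected the present moment. We add one clause to the grammar of $\lae$:
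\[
\phi::=p\mid\mathfrak e^\alpha\mid\mathfrak d^\alpha_j\mid\neg\phi\mid\phi\to\phi\mid\Box\phi\mid\nbox\phi\mid\bbox\phi\mid\h\phi\mid\J(\Delta_1^\alpha,\dots,\Delta_m^\alpha;\phi).
\]
Formulae of the last kind are \emph{judgments}. The duals of the four boxes are $\Diamond$, $\ndia$, $\bdia$ and $\p$, and $\h^+\phi$ abbreviates $\phi\wedge\h\phi$.

A \emph{$\lae$-model} is a forest of rooted trees of moments, each with a finite past, together with a valuation of the variables and constants. At most one immediate successor of each moment is designated as actual. The boxes $\Box$, $\nbox$, $\bbox$ and $\h$ range over the immediate successors, the actual successor, the immediate predecessor and all earlier moments, respectively. Two conditions hold at every moment:
\begin{itemize}
\item[--] p(A5): for distinct $\alpha_1,\dots,\alpha_n$, if each $t(\Delta_i^{\alpha_i})$ holds at some immediate successor, then some immediate successor satisfies all of them;
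\item[--] p(A6): if some immediate successor satisfies $\mathfrak e^\alpha$, then another does not.
\end{itemize}
The \emph{history} of $w$ is the path $w_0,\dots,w_n=w$ from its root, and $n$ is the \emph{depth} of $w$. A \emph{$\J$-model} over a $\lae$-model additionally assigns a truth value, the \emph{verdict}, to each judgment at each moment.

The \emph{events} of $\theta=\J(\Delta_1^\alpha,\dots,\Delta_m^\alpha;\phi)$ are the formulae for achievement and failure used in \cite[(d20), (d21)]{BLP}:
\begin{align}
\ev_{s_i}(\theta)&:=t(\Delta_i^\alpha)\wedge\bdia\Box(t(\Delta_i^\alpha)\to\phi),\tag{$\mathsf{d1}$}\\
\ev_{f_i}(\theta)&:=t(\Delta_i^\alpha)\wedge\neg\phi\wedge\bdia\Box((t(\Delta_i^\alpha)\wedge\mathfrak e^\alpha)\to\phi).\tag{$\mathsf{d2}$}
\end{align}
No event holds at a root. The outcome of $\theta$ at $w$ is $\{\ell\in\Lambda\mid w\models\ev_\ell(\theta)\}$. Its record and tally at $w$ are taken over the history of $w$.

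\subsection{Accounts and Axioms}

\begin{definition}[Accounts]\label{def:account}
An \emph{account} is a class of $\J$-models with at least one member over every $\lae$-model. Its \emph{logic} is the set of formulae true at all moments of all its members. A $\J$-model \emph{respects} $g$ if each judgment is true wherever its tally is clearly favourable and false wherever its tally is clearly unfavourable. An account respects $g$ if all its members do.
\end{definition}

An account with several members over one model treats the judgments as vague, in the supervaluational manner of \cite{Fine}. A rule $R$ gives the account $\acc_R$ in which a judgment is true exactly when its record is in $R$. By recursion on the nesting of judgments, $\acc_R$ has exactly one member over each $\lae$-model.

Call a $\J$-model \emph{congruent} if, at every $w$, judgments with the same outcome at each moment of the history of $w$ receive the same verdict. This makes the verdict independent of how an action or purpose is described. Let $\acc_g$ be the class of all congruent $\J$-models that respect $g$.

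To see that $\acc_g$ is an account, list all judgments so that each comes after those occurring inside it. Give them verdicts in this order by the following \emph{default procedure}. If an earlier judgment has the same outcomes throughout the history of $w$, copy its verdict at $w$. Otherwise make the judgment true at $w$ exactly when its tally is clearly favourable. If the earlier verdicts at $w$ are congruent and respect $g$, they remain so when the new one is added.

For the axioms, put $\#^1\psi:=\psi\vee\p\psi$ and $\#^{k+1}\psi:=\#^1(\psi\wedge\bdia\#^k\psi)$. Thus $\#^k\psi$ says that at least $k$ moments of the history satisfy $\psi$. Let
\begin{align}
\mathit{Str}_i^n(\theta)&:=\#^{g(n)}\ev_{s_i}(\theta)\wedge\neg\#^{n+1}\ev_{f_i}(\theta),\tag{$\mathsf{d3}$}\\
\mathit{Wk}_i^n(\theta)&:=\#^{g(n)}\ev_{f_i}(\theta)\wedge\neg\#^{n+1}\ev_{s_i}(\theta).\tag{$\mathsf{d4}$}
\end{align}

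\begin{definition}[$\lae_g$ Axiomatisation]\label{def:axioms}
The calculus $\lae_g$ is the least normal modal logic in the four boxes that contains the following schemes.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
A3, A4 & $\ndia\phi\to\nbox\phi$, \quad $\Box\phi\to\nbox\phi$\\
A5 & $\bigwedge_i\Diamond t(\Delta_i^{\alpha_i})\to\Diamond\bigwedge_i t(\Delta_i^{\alpha_i})$, for distinct $\alpha_i$\\
A6 & $\Diamond\mathfrak e^\alpha\to\Diamond\neg\mathfrak e^\alpha$\\
A9 & $\h\phi\leftrightarrow(\bbox\phi\wedge\bbox\h\phi)$\\
A10, A11 & $\phi\to\Box\bdia\phi$, \quad $\phi\to\bbox\Diamond\phi$\\
A12, A13 & $\bdia\phi\to\bbox\phi$, \quad $\h\bot\vee\p\h\bot$\\
A14 & $\h(\phi\to\bbox\phi)\to(\bbox\phi\to\h\phi)$\\
J1 & $(\mathit{Str}_1^n(\theta)\wedge\mathit{Wk}_2^k(\theta))\to\theta$\\
J2 & $(\mathit{Wk}_1^n(\theta)\wedge\mathit{Str}_2^k(\theta))\to\neg\theta$\\
J3 & $\h^+\bigwedge_{\ell\in\Lambda}(\ev_\ell(\theta)\leftrightarrow\ev_\ell(\theta'))\to(\theta\leftrightarrow\theta')$
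\end{tabular}
\end{center}
Here $\theta,\theta'$ are judgments and $n,k\in\N$. If $m=1$, the conjuncts with subscript $2$ are omitted.
\end{definition}

Without J1--J3 this is the calculus of \cite{BLP}, whose numbering we keep.

\section{Soundness and Weak Completeness of $\lae_g$}\label{sec:completeness}

\begin{theorem}[Soundness]\label{thm:sound}
For every margin $g$, all theorems of $\lae_g$ belong to the logic of $\acc_g$.
\end{theorem}

\begin{proof}
The axioms and rules of $\lae$ are sound \cite[Theorem~2]{BLP}, with judgments treated as variables. Since $g$ is non-decreasing, $\mathit{Str}_i^n(\theta)$ implies that $(a_i,b_i)$ is strong and $\mathit{Wk}_i^n(\theta)$ that it is weak. This gives J1 and J2. Axiom J3 expresses congruence.
\end{proof}

For completeness, we first satisfy finitely many of the new axioms. We then shorten the model until the other instances of J1 and J2 no longer matter.

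The first step uses atoms, as in the completeness proof for dynamic logic \cite{KozPar}. The finite canonical model of \cite[Lemma~4]{BLP} cannot be used as it stands, because its relations need not be functional: one atom can have predecessors both with and without $p$. We therefore unravel it. Read without judgments, the next lemma also proves the completeness theorem stated in \cite{BLP}.

\begin{lemma}\label{lem:unravel}
Let $\phi$ be $\lae_g$-consistent and let $\Theta$ be a finite set of theorems. There is a $\J$-model on a single tree in which $\phi$ holds somewhere and $\Theta$ holds everywhere.
\end{lemma}

\begin{proof}
A \emph{pattern} is a conjunction containing each constant or its negation. Let $\Phi$ be a finite set, closed under subformulae, that contains $\phi$, the members of $\Theta$, the formula $\bbox\bot$, and $\Box\neg\pi$ for every pattern $\pi$. An \emph{atom} is a consistent conjunction that contains $\psi$ or $\neg\psi$ for each $\psi\in\Phi$, and nothing else. The disjunction of all atoms is a theorem. Write $X\prec Y$ if $X\wedge\Diamond Y$ is consistent. By A10 and A11, this is equivalent to the consistency of $Y\wedge\bdia X$. An atom is \emph{initial} if it contains $\bbox\bot$.

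Every atom is $\prec$-reachable from an initial one. To see this, let $\eta$ be the disjunction of the unreachable atoms. None of them is initial, so $\vdash\eta\to\neg\h\bot$ by A9. None has a reachable $\prec$-predecessor, so $\vdash\eta\to\bbox\eta$. Necessitation and A14 give $\vdash\eta\to\h\eta$, and hence $\vdash\eta\to\h\neg\h\bot$. Now A13 gives $\vdash\neg\eta$.

Choose an initial atom from which an atom containing $\phi$ is reachable. The moments are the finite $\prec$-paths from it, ordered by extension. A variable, constant or judgment holds at a path if it is in the last atom. For each atom $X$, fix a maximal consistent set $X^*$ containing $X$. If $\nbox\bot\in X^*$, paths ending in $X$ have no actual successor. Otherwise $\{\psi\mid\nbox\psi\in X^*\}$ is maximal consistent by A3. It contains one atom $Y$, and $X\prec Y$ by A4. Extension by $Y$ is then the actual successor.

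By induction, each $\psi\in\Phi$ holds at a path iff it is in the last atom. The case of $\nbox$ is immediate from the construction. If $\Box\psi$ is in $X$, then $\psi$ is in every $Y$ with $X\prec Y$. If $\neg\Box\psi$ is in $X$, then $X\wedge\Diamond\neg\psi$ is consistent, so some such $Y$ contains $\neg\psi$. For the past, let $X\prec Y$. The consistent formula $Y\wedge\bdia X$ implies $\bbox X$ by A12. Hence $\bbox\psi\in\Phi$ is in $Y$ iff $\psi$ is in $X$, and by A9, $\h\psi\in\Phi$ is in $Y$ iff both $\psi$ and $\h\psi$ are in $X$. An initial atom contains all $\bbox\psi$ and $\h\psi$ from $\Phi$. These two cases now follow by induction on depth.

In particular, a pattern $\pi$ holds at an immediate successor of a path ending in $X$ iff $\Diamond\pi\in X^*$. The same then holds for each Boolean combination of constants in place of $\pi$. Since $X^*$ contains A5 and A6, the model satisfies p(A5) and p(A6). Finally, every atom contains $\Theta$.
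\end{proof}

\begin{lemma}\label{lem:short}
If $g$ is not linear, every $\lae_g$-consistent formula $\phi$ holds at some moment of a finite member of $\acc_g$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the least set that contains $\phi$ and the constants, is closed under subformulae, and contains the events of its judgments. It is finite. The \emph{rank} of a formula is its nesting depth of $\Box$, $\nbox$ and $\J$, so a judgment has the same rank as its events. Let $r$ be the largest rank in $\Sigma$, let $j$ be the number of judgments in $\Sigma$, and put $N=2^{|\Sigma|}+1$. Since $g$ is not linear, there is a $B\ge1$ with
\[
g(B)>(2mjB+j^2+2)N+r.
\]
Let $\Theta$ consist of the instances of J1--J3 for judgments in $\Sigma$, with $n,k<B$. Lemma~\ref{lem:unravel} gives a model $\mathfrak M$ of $\Theta$ and a moment $w$ satisfying $\phi$.

\smallskip\noindent\textit{Shortening the history.}
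Mark the following moments in the history of $w$:
\begin{itemize}
\item[--] the root and $w$;
\item[--] for each event of a judgment in $\Sigma$, its first $B$ occurrences, or all of them if there are fewer;
\item[--] for each two judgments in $\Sigma$, the first moment, if any, where their outcomes differ.
\end{itemize}
There are at most $2mjB+j^2+2$ marks. Suppose that $w_h,\dots,w_k$ is an unmarked stretch of the history, with $h<k$, and that $w_h$ and $w_k$ agree on $\Sigma$. Replace the subtree at $w_h$ by the subtree at $w_k$, making $w_k$ the actual successor of $w_{h-1}$ if $w_h$ was. The surviving moments keep their valuation and verdicts.

They also keep their truth values for $\Sigma$, by induction on formulae. For $\Box$ and $\nbox$, the only change is that one successor of $w_{h-1}$ is replaced by a moment that agrees with it on $\Sigma$. For $\bbox$ and $\h$, the moment $w_k$ receives the past of $w_h$, and the two agreed on all $\bbox\psi$ and $\h\psi$ in $\Sigma$. Conditions p(A5) and p(A6) persist because $\Sigma$ contains the constants.

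Repeat this until every unmarked stretch has fewer than $N$ moments. Then, starting from the root, keep only finitely many immediate successors of each moment: one for each combination of truth values on $\Sigma$ that occurs among them, the actual one, and the one in the history of $w$. This again preserves $\Sigma$, p(A5) and p(A6). Call the result $\mathfrak M'$, and let $L$ be $r$ plus the depth of $w$ in $\mathfrak M'$. Then $L<g(B)$.

\smallskip\noindent\textit{Checking the verdicts.}
We claim that at each moment $u$ of depth at most $L$ in $\mathfrak M'$, the verdicts on judgments in $\Sigma$ respect $g$ and are congruent. The new history of $u$ arises from the old one by deleting unmarked moments of the history of $w$. So no count of an event has increased. A count that is now below $B$ is unchanged, since a deleted occurrence is preceded by $B$ marked ones.

Suppose that the new pair $(a_i',b_i')$ of $\theta\in\Sigma$ at $u$ is strong. Then $g(b_i')\le a_i'\le L<g(B)$, so $b_i'<B$. The old pair therefore has $b_i=b_i'<B$ and $a_i\ge g(b_i)$. Hence $\mathit{Str}_i^{b_i}(\theta)$ held at $u$ in $\mathfrak M$. Weak pairs are symmetric. Thus, if the new tally is clear, an instance of J1 or J2 in $\Theta$ gave the required verdict.

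If two judgments in $\Sigma$ have different verdicts at $u$, then by J3 their outcomes differed somewhere in the old history of $u$. The first such moment is marked or lies outside the history of $w$, so it survives. This proves the claim.

\smallskip\noindent\textit{Completing the model.}
Delete all moments of depth greater than $L$. What remains is a finite $\lae$-model. Call $\psi\in\Sigma$ \emph{protected} at $u$ if its rank plus the depth of $u$ is at most $L$. List the judgments of $\Sigma$ by increasing rank, and then all other judgments, each after those inside it. Keep the verdicts of $\mathfrak M'$ where they are protected, and use the default procedure elsewhere.

By induction on formulae, protected formulae have the same truth values as in $\mathfrak M'$. In particular, $\phi$ holds at $w$. If a judgment is protected at $u$, its events are protected throughout the history of $u$, so its outcomes there are unchanged. The judgments protected at $u$ form an initial segment of the list, and by the claim their verdicts at $u$ are congruent and respect $g$. The default procedure preserves both properties, so the model belongs to $\acc_g$.
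\end{proof}

\begin{theorem}[Weak Completeness]\label{thm:complete}
If $g$ is a non-linear margin, the logic of $\acc_g$ is the set of theorems of $\lae_g$. If $g$ is also computable, this logic is decidable.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:sound} and Lemma~\ref{lem:short}. For computable $g$, the theorems are recursively enumerable. So are the formulae satisfiable in $\acc_g$: search for a finite model of the formula in which the verdicts on its own judgments are congruent and respect $g$. The default procedure supplies the other verdicts.
\end{proof}

\section{Limits to Axiomatisation}\label{sec:limits}

A \emph{two-counter machine} is a finite graph with an initial and a final state. Each edge increments one of two counters, decrements it if it is positive, or checks that it is zero. The machine \emph{halts} if some path from the initial to the final state can be executed starting with both counters at zero. The set of non-halting machines is $\Pi^0_1$-complete \cite{Min}. A logic to which this set reduces is \emph{$\Pi^0_1$-hard}, and hence not axiomatisable.

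\subsection{Programs and Histories}

A \emph{program} is a finite graph with an initial and a final state. It acts on finitely many registers, which hold words over $\Lambda$ and are initially empty. Each edge does nothing, appends one letter to one register, or is a \emph{query} $\mathit{yes}(i)$ or $\mathit{no}(i)$ about register $i$. A \emph{run} is any path from the initial to the final state.

Fix an agent $\alpha$, an atomic action $\delta$, and a variable $p_i$ for each register $i$. Let $\theta_i$ be $\J(\delta^\alpha;p_i)$ if $m=1$, and $\J(\delta^\alpha,\overline\delta{}^{\,\alpha};p_i)$ if $m=2$. Use the states as further variables, and let $\mathit{One}$ say that exactly one of them holds. For an edge $e$ from $q$ to $q'$, let $\mathit{Step}_e$ be the conjunction of:
\begin{itemize}
\item[--] $\bdia q\wedge q'$;
\item[--] for all $i$ and $\ell$, the formula $\ev_\ell(\theta_i)$ if $e$ appends $\ell$ to register $i$, and its negation otherwise;
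\item[--] $\theta_i$ if $e$ is $\mathit{yes}(i)$, and $\neg\theta_i$ if $e$ is $\mathit{no}(i)$.
\end{itemize}
With a program $P$ we associate the formula
\[
\phi_P:=q_{\mathit{fin}}\wedge\h^+\Bigl(\mathit{One}\wedge(\bbox\bot\to q_{\mathit{in}})\wedge\bigl(\bdia\top\to\bigvee_e\mathit{Step}_e\bigr)\Bigr).\tag{$\mathsf{d5}$}
\]
A history $w_0,\dots,w_n$ \emph{carries} a run $e_1,\dots,e_n$ if the record of each $\theta_i$ at each $w_j$ is the content of register $i$ after $j$ edges. This does not depend on the verdicts. The verdicts \emph{confirm} the run if $\theta_i$ is true at $w_j$ whenever $e_j$ is $\mathit{yes}(i)$, and false whenever $e_j$ is $\mathit{no}(i)$.

\begin{lemma}\label{lem:program}
Let $P$ be a program.
\begin{itemize}
\item[(i)] If $\phi_P$ holds at $w$ in a $\J$-model, the history of $w$ carries a run that the verdicts confirm.
\item[(ii)] Every run is carried by the history of a moment $w$ in some $\lae$-model, such that $\phi_P$ holds at $w$ under any verdicts that confirm the run.
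\end{itemize}
\end{lemma}

\begin{proof}
For (i), choose for each $j\ge1$ an edge $e_j$ with $w_j\models\mathit{Step}_{e_j}$. By $\mathit{One}$, these edges form a run. The other conjuncts give the required properties.

For (ii), give each $w_{j-1}$ three immediate successors: the actual successor $w_j$ and two leaves $u_j$ and $v_j$. Let $\alpha$ perform $\delta$ at all three, unless $e_j$ appends $s_2$ or $f_2$, in which case $\alpha$ performs it at none. Let $\mathfrak e^\alpha$ hold exactly at the $u_j$, and let all other constants be false. Then p(A5) and p(A6) hold. At $w_j$, let only the state reached after $j$ edges be true. Interpret $p_i$ as follows:
\begin{center}
\begin{tabular}{l|ccc}
 & $w_j$ & $u_j$ & $v_j$\\\hline
$e_j$ appends a success letter to register $i$ & true & true & true\\
$e_j$ appends a failure letter to register $i$ & false & true & true\\
otherwise & true & true & false
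\end{tabular}
\end{center}
By ($\mathsf{d1}$) and ($\mathsf{d2}$), the outcome of $\theta_i$ at $w_j$ is the appended letter in the first two rows and is empty in the third.
\end{proof}

\subsection{Linear Margins}\label{subsec:linear}

With a linear margin, a verdict compares two numbers up to a constant factor. We need a computation that succeeds whenever clear cases are judged correctly, and that cannot be misled in the other cases.

A \emph{counter system} is a finite graph with an initial and a final state, acting on counters with given positive initial values. Each edge does nothing, increments one counter, or is a \emph{guard} $U\succeq V$, where $U$ and $V$ are positive integer multiples of counters. A path from the initial to the final state is an \emph{exact run} if $U\ge V$ at each guard it passes. It is a \emph{$C$-tolerant run} if $CU\ge V$ at each guard it passes.

If a number $n$ were stored as $2^n$, errors would accumulate without bound. We store it as a tower of $n$ exponentials, and use the familiar fact that the bases of a tower matter little compared with its height.

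\begin{lemma}[Tower Lemma]\label{lem:tower}
From an integer $C\ge2$ and a two-counter machine $M$, one can compute a counter system with at most $28$ distinct guards such that:
\begin{itemize}
\item[(i)] if $M$ halts, the system has an exact run;
\item[(ii)] if the system has a $C$-tolerant run, $M$ halts.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x\Leftarrow V$ for the instruction that increments $x$ any number of times, possibly zero, and then passes the guards $x\succeq V$ and $V\succeq x$. In a $C$-tolerant run it ends with $V/C\le x\le CV$. It can be executed exactly if $x\le V$ beforehand, and then it ends with $x=V$.

Put $E=9C$, so that $2^E\ge2C^8$. Let $T_0=2E$ and $T_{n+1}=2^{T_n}$. A \emph{block} consists of four counters with initial values $z=T_0$, $y=2^{T_0}$ and $v=x=1$. They change only during the following routine, called \emph{raising} the block.
\begin{enumerate}
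\item $x\Leftarrow Cy$.
\item Repeat any number of times: $v\Leftarrow y$; \ $y\Leftarrow2C^2v$; \ increment $z$.
\item Pass the guards $z\succeq Cx$ and $Cx\succeq z$.
\end{enumerate}

Consider a $C$-tolerant run. Each pass through step 2 multiplies $y$ by a factor between $2$ and $2C^4$ and adds $1$ to $z$. So between passes we always have
\[
2^z\le y\le(2C^4)^z.
\]
Let $z$ and $y$ be the values before a raise, and $z'$ the value of $z$ after it. Step 1 gives $y\le x\le C^2y$, and step 3 gives $x\le z'\le C^2x$. Therefore
\begin{equation}\label{eq:step}
2^z\le z'\le C^4(2C^4)^z\le2^{Ez}.
\end{equation}
We claim that after $n$ raises,
\begin{equation}\label{eq:tower}
T_n\le z\quad\text{and}\quad 2Ez\le T_{n+1}.
\end{equation}
For $n=0$ this holds because $(2E)^2\le2^{2E}$. If it holds for $n$, then (\ref{eq:step}) gives $z'\ge2^{T_n}=T_{n+1}$ and
\[
2Ez'\le2^E\cdot2^{Ez}\le2^{2Ez}\le2^{T_{n+1}}=T_{n+2}.
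\]

A block can also be raised exactly any number of times. Indeed, in an exact execution we have $x\le Cy$ before step 1, since $x$ is $1$ or $C$ times an earlier value of $y$. Similarly, $v\le y$ before each pass, and then $y=v\le2C^2v$. After step 1 we have $z\le y\le Cx$, so the loop can be stopped when $z=Cx$. The exact execution is unique, and thus the value of $z$ after $n$ exact raises is an increasing function of $n$ alone.

Take three blocks, numbered $0,1,2$. Let $z_i$ be the counter $z$ of block $i$, and let $n_i$ be the number of times this block has been raised. In an exact execution, the guard $z_i\succeq z_j$ can be passed whenever $n_i\ge n_j$. In a $C$-tolerant run it can be passed only then. For if $n_i<n_j$, then (\ref{eq:tower}) gives
\[
z_j\ge T_{n_i+1}\ge2Ez_i>Cz_i.
\]

Represent counter $i\in\{1,2\}$ of $M$ by $n_i-n_0$. To increment it, raise block $i$. To decrement it, raise the other two blocks and pass $z_i\succeq z_0$. To check that it is zero, pass $z_0\succeq z_i$. By the preceding paragraph, each halting computation of $M$ yields an exact run, and each $C$-tolerant run yields a halting computation. There are eight guards in each block and at most four between blocks.
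\end{proof}

\begin{theorem}[Linear Margins]\label{thm:linear}
The logic of every account that respects a linear margin is $\Pi^0_1$-hard.
\end{theorem}

\begin{proof}
Let the account respect $g$, where $g(n)\le K(n+1)$ for an integer $K\ge1$. Given a machine $M$, apply Lemma~\ref{lem:tower} with $C=3K^2$. We turn the counter system into a program $P$ with one register for each distinct guard. The register of $U\succeq V$ is kept equal to a concatenation of $2KU$ copies of $\pro$ and $V$ copies of $\con$, in some order. To maintain this, $P$ appends fixed words at the start and at each increment. Each guard is replaced by the query $\mathit{yes}$ about its register.

For both values of $m$, the tally of this register is clearly favourable iff $2KU\ge g(V)$, and clearly unfavourable iff $V\ge g(2KU)$.

Suppose that $M$ halts. Take the run of $P$ corresponding to an exact run, and the $\lae$-model given by Lemma~\ref{lem:program}(ii). The account has a member over this model. At each query we have $U\ge V\ge1$, so $2KU\ge K(V+1)\ge g(V)$. The verdicts therefore confirm the run, and $\phi_P$ is satisfied.

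Conversely, suppose that $\phi_P$ is satisfied in the account. Lemma~\ref{lem:program}(i) gives a run with a positive verdict at each query. The queried tally is then not clearly unfavourable, so
\[
V<g(2KU)\le K(2KU+1)\le CU.
\]
The corresponding run of the counter system is $C$-tolerant, and $M$ halts. Thus $\neg\phi_P$ belongs to the logic iff $M$ does not halt.
\end{proof}

The reduction depends only on $K$, and not on the account. It uses one agent, one atomic action and at most $28$ purposes, and no judgment occurs inside another.

The definitions of `good' and `better' in \cite{BLP} have two side conditions: each action must have succeeded at least once, and the agent must expect it to succeed again. The proof needs positive verdicts only at the queries of the model from Lemma~\ref{lem:program}(ii), where both conditions hold. So the theorem remains true if positive verdicts are only required under these conditions. It then covers the betterness orderings of \cite{BLP} and their goodness thresholds strictly between $0$ and $1$, with any minimum number of witnesses.

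We can now answer q1.

\begin{theorem}[Main Theorem]\label{thm:main}
For a computable margin $g$, the following are equivalent:
\begin{itemize}
\item[(i)] $g$ is not linear;
\item[(ii)] $\lae_g$ is weakly complete for $\acc_g$;
\item[(iii)] some account that respects $g$ has a decidable logic;
\item[(iv)] some account that respects $g$ has an axiomatisable logic.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:complete}, (i) implies (ii) and (iii). Each of these implies (iv), using Theorem~\ref{thm:sound} for (ii). By Theorem~\ref{thm:linear}, (iv) implies (i).
\end{proof}

\subsection{Defeasibility and Resilience}

We turn to q2. A rule may be very inaccurate, but it gives equal records equal verdicts. This allows one purpose to reproduce the time it took to overturn the verdict on another.

Call a run an \emph{$R$-run} if the content of register $i$ is in $R$ at each query $\mathit{yes}(i)$ and outside $R$ at each query $\mathit{no}(i)$. By Lemma~\ref{lem:program}, $\phi_P$ is satisfiable in $\acc_R$ iff $P$ has an $R$-run. Using both kinds of query, a program can branch on membership in $R$.

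\begin{definition}[Timers]\label{def:timer}
A \emph{timer} of width $c$ for $R$ consists of:
\begin{itemize}
\item[--] a starting tuple in $(\Lambda^*)^c$;
\item[--] finitely many \emph{moves}, each appending a fixed word to each component, with one move designated as the \emph{tick};
\item[--] an \emph{alarm}, which is a Boolean condition on which components are in $R$.
\end{itemize}
A \emph{position} is a tuple obtained from the starting tuple by moves. It is \emph{silent} if it does not satisfy the alarm. Its \emph{delay} is the least number of ticks after which the alarm holds, or $\infty$ if there is none. We require that, from every position and for every $n$, some sequence of moves leads to a position with finite delay at least $n$.
\end{definition}

\begin{lemma}\label{lem:timer}
If $R$ has a timer, the logic of $\acc_R$ is $\Pi^0_1$-hard.
\end{lemma}

\begin{proof}
We use $4c$ registers, holding four positions $X,Y,X',Y'$. They \emph{store} $n\ge1$ if $Y$ results from $X$ by $n$ ticks, the delay of $X$ is at least $n$, and $X'=Y'$. For positive integers $\lambda,\mu$, consider the following routine $\mathit{Mult}(\lambda/\mu)$. A failed check blocks the run.
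\begin{enumerate}
\item While $Y$ is silent, tick $X$ and $Y$.
\item Choose any sequence of moves, applying each to both $X'$ and $Y'$.
\item While $X$ is silent, do the following. First, $\mu$ times, check that $X$ is silent and tick it. Then, $\lambda$ times, check that $Y'$ is silent and tick it.
\item Exchange the roles of $(X,Y)$ and $(X',Y')$ in the finite control.
\end{enumerate}
Suppose that $n$ is stored. If $Y$ is silent, the delay of $X$ is at least $n+1$, so $n$ remains stored throughout step 1. When that step ends, the delay of $X$ is exactly $n$. Step 3 can therefore end only if $\mu$ divides $n$, and it then ticks $X$ exactly $n$ times, making $X=Y$. Meanwhile $Y'$ has been ticked $\lambda n/\mu$ times, always from a silent position. Hence the routine, if completed, stores $\lambda n/\mu$.

Conversely, suppose that $\mu$ divides $n$ and that $X$ has finite delay. Then step 1 ends. In step 2 we can reach a finite delay of at least $\lambda n/\mu$. So the routine can be completed, and the new $X$ again has finite delay.

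At the start, write the starting tuple four times, apply one freely chosen sequence of moves to both $X$ and $Y$, check that $Y$ is silent, and tick $Y$. This stores $1$, and it can be done so that $X$ has finite delay.

Following Minsky \cite{Min}, represent counter values $c_1,c_2$ by $2^{c_1}3^{c_2}$. Increments are $\mathit{Mult}(2/1)$ and $\mathit{Mult}(3/1)$, and decrements are $\mathit{Mult}(1/2)$ and $\mathit{Mult}(1/3)$. For a zero check, execute $\mathit{Mult}(1/1)$, count the passes through step 3 modulo $2$ or $3$, and require a non-zero remainder. The resulting program has an $R$-run iff the machine halts.
\end{proof}

\begin{theorem}[Rules]\label{thm:rules}
If a rule $R$ is defeasible and resilient, the logic of $\acc_R$ is $\Pi^0_1$-hard. In particular, this holds whenever $\acc_R$ respects some margin.
\end{theorem}

\begin{proof}
Take width $1$ and start with the empty word. The moves append a letter or append $\con$, the latter being the tick. The alarm is non-membership in $R$. Defeasibility makes all delays finite, and resilience provides arbitrarily large ones. So Lemma~\ref{lem:timer} applies.

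Now let $\acc_R$ respect a margin. Every word over $\Lambda$ occurs as a record, by Lemma~\ref{lem:program}(ii). Given $\sigma$, the tally of $\sigma\,\con^k$ is clearly unfavourable for large $k$. Given $\sigma$ and $n$, the tallies of $\sigma\,\pro^j\con^k$ with $k<n$ are clearly favourable for large $j$. Hence $R$ is defeasible and resilient.
\end{proof}

\subsection{A Classification of Tally Rules}

A set $S\subseteq\N^d$ is \emph{ultimately periodic} if there are $N$ and $\pi\ge1$ such that, for every coordinate $i$ and every $x$ with $x_i\ge N$, we have $x\in S$ iff $x+\pi\mathbf e_i\in S$. Here $\mathbf e_i$ is the $i$-th unit vector. These sets are also known as the recognisable subsets of $\N^d$. A \emph{section} of $S$ is obtained by fixing the values of some coordinates, possibly none. The first paragraph of the next proof follows \cite[Theorem~2.5]{Bes}, and the second adapts the counting argument of Morse and Hedlund \cite{MorHed}.

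\begin{lemma}\label{lem:aperiodic}
If $S\subseteq\N^{2m}$ is not ultimately periodic, $R_S$ has a timer of width $2$.
\end{lemma}

\begin{proof}
Choose a section $S'\subseteq\N^d$ that is not ultimately periodic, with $d$ least. Then $d\ge1$. Let $\chi$ be its characteristic function, and call a point \emph{$N$-deep} if all its coordinates are at least $N$. There is a unit vector $\mathbf e$ such that
\begin{equation}\label{eq:defect}
\text{for all $N$ and $\pi\ge1$, some $N$-deep $x$ has }\chi(x)\ne\chi(x+\pi\mathbf e).
\end{equation}
Otherwise there are common $N$ and $\pi$ with $\chi(x)=\chi(x+\pi\mathbf e_i)$ for all $i$ and all $N$-deep $x$. By minimality, the finitely many sections of $S'$ that fix one coordinate at a value below $N$ are ultimately periodic. Let $N'\ge N$ bound their thresholds, and let $\pi'$ be a common multiple of $\pi$ and their periods. If $x_i\ge N'$, then either $x$ is $N$-deep, or $x$ and $x+\pi'\mathbf e_i$ lie in one of those sections. In both cases $\chi(x)=\chi(x+\pi'\mathbf e_i)$, contrary to the choice of $S'$.

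Call $(\chi(x+k\mathbf e))_{k\ge0}$ the \emph{trace} of $x$. For all $N$ and $n$, there are two $N$-deep points whose traces are different but share their first $n$ terms. Suppose not, and let $x$ be $N$-deep. Two of the points $x,x+\mathbf e,\dots,x+2^n\mathbf e$ share the first $n$ terms of their traces, and so have the same trace. Thus, from term $2^n$ onwards, the trace of $x$ has period $(2^n)!$. Every $(N+2^n)$-deep point has the form $x+2^n\mathbf e$ with $x$ $N$-deep, so this contradicts (\ref{eq:defect}).

Start both components of the timer with a word that sets the fixed coordinates of $S'$ and leaves the others at $0$. There is a move for appending the letter of any free coordinate to either component. The tick appends the letter of $\mathbf e$ to both. The alarm says that exactly one component is in $R_S$. From any position, moves lead to any pair of sufficiently deep points. The pairs just found have finite delay at least $n$.
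\end{proof}

\begin{theorem}[Tally Rules]\label{thm:tally}
Let $S\subseteq\N^{2m}$ be arbitrary. The logic of $\acc_{R_S}$ is decidable if $S$ is ultimately periodic, and $\Pi^0_1$-hard otherwise.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas~\ref{lem:timer} and~\ref{lem:aperiodic}. For decidability, note first that a satisfiable formula is satisfiable on one countable tree. Restrict the model to the relevant tree and take a countable elementary substructure containing the moment of evaluation, with judgments read as unary predicates. It contains the history of each of its moments, so all tallies are preserved.

Every countable rooted tree is isomorphic to a prefix-closed subset of $\N^*$. The valuation and the set of actual successors can be coded by further subsets. Conditions p(A5) and p(A6) are first-order, since there are finitely many action types up to Boolean equivalence. Membership of a tally in $S$ depends only on the numbers $\min(x_i,N)$ and $x_i\bmod\pi$, and monadic second-order logic can express such counting along a history. By induction on formulae, satisfiability therefore translates effectively into a monadic second-order sentence about $\N^*$ with the prefix order. The truth of such sentences is decidable by Rabin's theorem \cite{Rab}.
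\end{proof}

Call $S$ \emph{monotone} if its characteristic function is, in each coordinate, non-decreasing or non-increasing. This holds for `good' whenever successes never count against an action and failures never count for it. Among such rules, $\lae$ has no proper axiomatisable extension.

\begin{corollary}\label{cor:maximal}
If $S$ is monotone and the logic of $\acc_{R_S}$ is axiomatisable, then every formula is equivalent in $\acc_{R_S}$ to one without $\J$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:tally}, $S$ is ultimately periodic, say with threshold $N$. A monotone periodic sequence is constant, so membership depends only on the numbers $\min(x_i,N)$. Each judgment $\theta$ is then equivalent to a Boolean combination of the formulae $\#^k\ev_\ell(\theta)$ with $1\le k\le N$. Eliminate the judgments from the inside out.
\end{proof}

\section{Closing Remarks}\label{sec:closing}

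The decision in \cite{BLP} to treat `good' and `better' semantically cannot be undone by a better choice of statistic or by any fixed tolerance. An axiomatisable account that respects a margin must make two concessions. It must not treat fixed rates of success and failure below $100\%$ as decisive, and its verdicts must not all be determined by one rule on records. Theorem~\ref{thm:complete} shows that the two concessions together suffice. Alternatively, one can give up requirement (I) and consult only a bounded interval of the past, as the elementary notions of \cite{BLP} do.

These results concern reasoning about pasts of unbounded length. The histories in Section~\ref{subsec:linear} are of tower size, and the results put no obstacle in the way of evaluating a given record.

Several questions remain. Our reductions use $28$, $4$ and $8$ purposes in Theorems~\ref{thm:linear}, \ref{thm:rules} and~\ref{thm:tally}, and we have not determined the least possible numbers. We have used one margin for success and for failure, and the case in which just one of two separate margins is linear is open. Finally, Theorems~\ref{thm:rules} and~\ref{thm:tally} do not classify rules that depend on the order of the trials and lack defeasibility or resilience. Rules that discount older experience are a natural example.

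\begin{thebibliography}{99}

\bibitem{BedMic} Bednarczyk, B., Michaliszyn, J.: ``Most of'' leads to undecidability: Failure of adding frequencies to LTL. In: FoSSaCS 2021. arXiv:2007.01233

\bibitem{BLP} van Berkel, K., Lyon, T.S., Pascucci, M.: A logical analysis of instrumentality judgments: means-end relations in the context of experience and expectations. arXiv preprint, September 2022

\bibitem{Bes} B\`es, A.: Expansions of MSO by cardinality relations. Logical Methods in Computer Science \textbf{9}(4) (2013). arXiv:1310.8182

\bibitem{BMM} Bouyer, P., Markey, N., Matteplackel, R.M.: Averaging in LTL. In: CONCUR 2014. Springer (2014)

\bibitem{Fine} Fine, K.: Vagueness, truth and logic. Synthese \textbf{30}, 265--300 (1975)

\bibitem{KozPar} Kozen, D., Parikh, R.: An elementary proof of the completeness of PDL. Theoretical Computer Science \textbf{14}, 113--118 (1981)

\bibitem{LMP} Laroussinie, F., Meyer, A., Petonnet, E.: Counting LTL. In: TIME 2010, pp. 51--58. IEEE (2010)

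\bibitem{Min} Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{MorHed} Morse, M., Hedlund, G.A.: Symbolic dynamics. American Journal of Mathematics \textbf{60}, 815--866 (1938)

\bibitem{Rab} Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Transactions of the American Mathematical Society \textbf{141}, 1--35 (1969)

\bibitem{Wri} von Wright, G.H.: The Varieties of Goodness. Routledge \& Kegan Paul (1963)

\bibitem{ZKL} Zetzsche, G., Kuske, D., Lohrey, M.: On Boolean closed full trios and rational Kripke frames. Theory of Computing Systems \textbf{60}(3), 438--472 (2017)

\end{thebibliography}

\end{document}
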